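# The Price of Hierarchy for $k$-Means: A Characterization by Successive Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical clustering supplies nested partitions for all numbers of clusters, although the optimal partitions are usually not nested. The worst-case loss caused by nesting is called the price of hierarchy. For $k$-means, the best known upper bound was 32, and Arutyunova and Röglin, who posed the problem of determining the price, knew of no nontrivial lower bound. This paper shows that the price of randomized hierarchies is exactly a constant $\kappa$ defined by successive orthogonal projections onto affine subspaces. The same constant is the limiting price of deterministic hierarchies with $O(k)$ clusters at level $k$. It satisfies $4.25\le\kappa<6.48$. For deterministic hierarchies with exactly $k$ clusters, the price is shown to lie between 4.25 and 16. Both numerical upper bounds give polynomial-time reductions to ordinary $k$-means.

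## 1 Introduction

Hierarchical clustering is used to build taxonomies, to explore data at several resolutions, and to design tree-structured quantizers. Popular procedures such as Ward's method (Ward, 1963) and bisecting $k$-means judge each level by its within-cluster sum of squares. The natural benchmark for level $k$ is then the best unconstrained $k$-means clustering.

This work asks how closely one tree can follow that benchmark for all $k$ at once. The answer limits every hierarchical method, regardless of running time. It is known exactly for the radius and diameter objectives, and Arutyunova and Röglin (2025) list the $k$-means case as an open problem.

The paper makes the following contributions.

1. The price of randomized hierarchies is shown to equal a geometric constant $\kappa$ whose definition involves no data points or partitions.
2. The price of deterministic hierarchies with $Ck$ clusters at level $k$ is shown to be at least $\kappa$ for every $C$, and to tend to $\kappa$ as $C$ grows.
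3. The bounds $4.25\le\kappa<6.48$ are proved. To our knowledge, this gives the first nontrivial lower bound for $k$-means.
4. The upper bound for deterministic hierarchies with exactly $k$ clusters is reduced from 32 to 16.

The characterization does not give a closed form for $\kappa$. The gap for deterministic hierarchies with exactly $k$ clusters is narrowed but not closed.

Section 2 reviews earlier work. Section 3 introduces the projection loss, the algorithm and the guarantees. Section 4 concludes, and all proofs are in the appendices.

## 2 Literature Review

Guarantees that hold at every level of a hierarchy were obtained for $k$-center by Charikar et al. (2004) and Dasgupta and Long (2005), and for $k$-median by Plaxton (2006). Lin et al. (2010) gave a general scheme that selects solutions of geometrically increasing cost and nests them one after another. Geometric thresholds, with or without a random offset, also underlie the online bidding approach of Chrobak et al. (2008). We use these thresholds as well.

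Arutyunova and Röglin (2025) proved that the price of hierarchy is 4 for discrete radius and $3+2\sqrt2$ for radius and diameter. For $k$-median, Dai (2014) proved an upper bound of 16, and Nikoleit et al. (2026) proved a lower bound of $(1+\sqrt5)/2$. For $k$-means, the upper bound of 32 is due to Großwendt (2020). Ward's method itself can lose a factor exponential in the dimension (Großwendt et al., 2019).

Several tools come from other areas. The energy lost under a product of projections is the subject of the quantum union bound (Gao, 2015; Khabbazi Oskouei et al., 2019; O'Donnell and Venkateswaran, 2022), and Lemma 1 is an inequality of that family. Lemma 3 uses iterated rounding in the manner of Beck and Fiala (1981). Lemma 4 is a concrete analogue of the density of finite representations of free groups (Lubotzky and Shalom, 2004). Homology covers as a source of locally tree-like subsets of Hilbert space appear in Arzhantseva et al. (2012).

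In summary, earlier upper bounds pay for each nesting step with a triangle inequality. Here the cost of a whole sequence of nesting steps is computed exactly, and a matching construction shows that no other way of building a tree is better in the worst case.

## 3 Hierarchical Clustering by Successive Projections

Let $X\subset\mathbb R^d$ consist of $n\ge2$ distinct points with positive weights $\nu(x)$ summing to one. For a partition $P$ of $X$, let
$$\operatorname{cost}(P)=\sum_{S\in P}\sum_{x\in S}\nu(x)\|x-\mu_S\|^2,$$
where $\mu_S$ is the weighted mean of $S$. Let $\mathrm{opt}_k$ be the least cost of a partition with at most $k$ clusters.

A *hierarchy with slack $C\ge1$* is a sequence of partitions $H_1,\dots,H_n$ such that $H_{k+1}$ refines $H_k$ and $|H_k|\le Ck$. The slack is 1 unless stated otherwise. Slack 1 is equivalent to requiring exactly $k$ clusters, because a chain of partitions extends to a maximal chain and refinement never increases cost.

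A hierarchy has *ratio $R$* if $\operatorname{cost}(H_k)\le R\,\mathrm{opt}_k$ for all $k$. A randomized hierarchy has ratio $R$ if this holds in expectation for each $k$.

### 3.1 Projection Loss Function

A *flat system* $\mathcal A$ is a list $A_1,\dots,A_m$ of affine subspaces of a finite-dimensional Euclidean space $V$, with
$$b_t=\operatorname{dist}(0,A_t)^2>0 .$$
A *route* is a finite word $w=(j_1,\dots,j_l)$ over $\{1,\dots,m\}$ that ends in $m$. Its letters need not increase. Set $u_0=0$, and let $u_i$ be the orthogonal projection of $u_{i-1}$ onto $A_{j_i}$. The loss of the route at level $t$ is
$$L_t(w)=\sum_{i=1}^{i(t)}\|u_i-u_{i-1}\|^2,\qquad i(t)=\min\{i:j_i\ge t\}.\tag{1}$$
Define
$$\operatorname{val}(\mathcal A)=\inf\ \max_t\frac{\mathbb E\,L_t(w)}{b_t},\qquad \kappa=\sup_{\mathcal A}\operatorname{val}(\mathcal A),\tag{2}$$
where the infimum is over finitely supported distributions on routes.

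The link with clustering is a simple merging rule. Given a sequence of partitions, each cluster draws one of its own members at random and follows that member into the next partition. Lemma 2 shows that the expected cost of this rule is bounded by a loss of the form (1). Algorithm 1 applies the rule along a geometric route.

> **Algorithm 1: Hierarchical Clustering by Successive Projections**
>
> **Input:** partitions $P_1,\dots,P_{n-1}$ with $|P_k|\le k$. Set $q=2.09^2$.
>
> 1. Draw $U$ uniformly from $[0,1)$, and set $i_k=\lceil\log_q\operatorname{cost}(P_k)-U\rceil$.
> 2. Keep $k$ if $i_k<i_j$ for all $j<k$. List the kept indices as $k_1>\dots>k_l=1$.
> 3. Label every point by its cluster in $P_{k_1}$. This is stage 1.
> 4. For $i=1,\dots,l-1$, every cluster $S\in P_{k_i}$ independently draws $z\in S$ with probability proportional to $\nu$. At stage $i+1$, the label $S$ is replaced by the cluster of $P_{k_{i+1}}$ containing $z$.
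>
> **Output:** $H_n$ consists of singletons. For $k<n$, $H_k$ groups the points by their labels at the first stage $i$ with $k_i\le k$.

### 3.2 Theoretical Guarantees

The following notation is used throughout.

- $\rho_C$: the infimum of all $R$ such that every data set, in every dimension, has a hierarchy with slack $C$ and ratio $R$. The usual price of hierarchy is $\rho_1$.
- $\rho_{\rm rand}$: the same quantity for randomized hierarchies with slack 1.
- $e_t$: the point of $A_t$ nearest to the origin, so that $b_t=\|e_t\|^2$.
- $\Pi_t$: the orthogonal projection onto the linear subspace $A_t-e_t$. Thus $\Pi_te_t=0$, and projection onto $A_t$ is $u\mapsto e_t+\Pi_tu$.

The first theorem identifies the price.

**Theorem 1.** *We have $\rho_{\rm rand}=\lim_{C\to\infty}\rho_C=\kappa$. Moreover, for every $R<\kappa$ and $C\ge1$, some equally weighted data set has no randomized hierarchy with slack $C$ and ratio $R$.*

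The second theorem locates the constant.

**Theorem 2.** $\displaystyle \frac{17}{4}\le\kappa\le\min_{g>1}\frac{(g+1)^2}{2\ln g}<6.48.$

The third theorem uses neither randomness nor slack.

**Theorem 3.** *Given partitions $P_1,\dots,P_{n-1}$ with $|P_k|\le k$, a deterministic polynomial-time algorithm finds a hierarchy in which $H_n$ consists of singletons and $\operatorname{cost}(H_k)\le16\operatorname{cost}(P_k)$ for all $k<n$.*

**Corollary 1.** *The price of hierarchy for $k$-means satisfies $4.25\le\rho_1\le16$. Any polynomial-time $\alpha$-approximation for $k$-means yields, in polynomial time, a hierarchy with ratio $16\alpha$ and a randomized hierarchy with ratio $6.48\alpha$.*

These statements are proved in Appendix D.

### 3.3 Computational Complexity

Both reductions make $n-1$ calls to a $k$-means algorithm. Evaluating the resulting costs takes $O(n^2d)$ arithmetic operations. Algorithm 1 then has fewer than $n$ stages of $O(n)$ operations each. The algorithm of Theorem 3 has fewer than $n$ rounds, and each solves one linear program with at most $n^2$ variables.

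## 4 Conclusion

For $k$-means, the worst-case cost of nesting equals the value of a problem about successive projections, once randomization or a large constant factor of extra clusters is allowed. The correspondence gives a lower bound of 4.25 for every hierarchical method, a randomized ratio below 6.48, and a deterministic ratio of 16.

Three questions remain. The first is the numerical value of $\kappa$. The second is whether $\rho_1=\kappa$. The third is the price in fixed dimension, since the hard instances constructed here have very large dimension.

## Supplementary Materials

Appendix A contains the projection inequality, the merging identity and a rounding lemma. Appendix B turns flat systems into data sets and removes randomness at the expense of slack. Appendix C bounds $\kappa$. Appendix D proves the theorems and the corollary.

## A Preliminaries

**Lemma 1 (Projection inequality).** *Starting from $u_0=0$, project successively onto affine subspaces whose squared distances from the origin are $c_1,\dots,c_l$. Then*
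$$\sum_{i=1}^l\|u_i-u_{i-1}\|^2\le c_1+\Big(\sqrt{c_1+\dots+c_{l-1}}+\sqrt{c_2+\dots+c_l}\Big)^2 .$$

*Proof.* Write $u_i=e_i+\Pi_iu_{i-1}$ and $r_i=\|(I-\Pi_i)u_{i-1}\|$. Then
$$\|u_i-u_{i-1}\|\le\sqrt{c_i}+r_i,\qquad \|u_i\|^2=c_i+\|u_{i-1}\|^2-r_i^2 .$$
Summing the identities and using $\|u_l\|^2\ge c_l$ gives $\sum_ir_i^2\le c_1+\dots+c_{l-1}$. The first step has squared length $c_1$. For the other steps, apply the triangle inequality in $\mathbb R^{l-1}$ to $(\sqrt{c_i})_{i\ge2}$ and $(r_i)_{i\ge2}$. ∎

Next, partitions are turned into flats. Give the functions $X\to\mathbb R^d$ the inner product $\sum_x\nu(x)\langle f(x),f'(x)\rangle$, and let $\iota(x)=x$. Averaging over the clusters of $P$ is an orthogonal projection $E_P$. The affine subspace
$$A(P)=\operatorname{range}(E_P)-\iota$$
has squared distance $\operatorname{cost}(P)$ from the origin.

For partitions $Q_1,\dots,Q_l$, put $Y_0=\iota$ and $Y_i=E_{Q_i}Y_{i-1}$. The successive projections of $0$ onto $A(Q_1),A(Q_2),\dots$ are $u_i=Y_i-\iota$. Since $Y_i$ is constant on each $S\in Q_i$, it assigns a center $Y_i(S)$ to $S$.

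**Lemma 2 (Merging identity).** *Run steps 3 and 4 of Algorithm 1 on any sequence of partitions $Q_1,\dots,Q_l$. Let $\ell_i(x)\in Q_i$ be the label of $x$ at stage $i$. Then*
$$\mathbb E\sum_x\nu(x)\|x-Y_i(\ell_i(x))\|^2=\sum_{j\le i}\|u_j-u_{j-1}\|^2 .$$
*In particular, the partitions by labels are nested, the $i$-th has at most $|Q_i|$ clusters, and its expected cost is at most the right side.*

*Proof.* Draw $x_0\sim\nu$, and let $x_i$ be the member drawn by the cluster $\ell_i(x_0)$. This cluster is the one in $Q_i$ that contains $x_{i-1}$. Draws at different stages are independent. Hence $(x_i)$ is a Markov chain with transition operators $E_{Q_i}$, and every $x_i$ has law $\nu$.

These operators are self-adjoint, so
$$\mathbb E\langle x_0,Y_i(x_{i-1})\rangle=\langle Y_{i-1},Y_i\rangle=\|Y_i\|^2 .$$
The left side of the lemma therefore equals $\|\iota\|^2-\|Y_i\|^2$. By Pythagoras, this is $\sum_{j\le i}\|Y_j-Y_{j-1}\|^2$. Replacing the centers by the actual means can only lower the cost. ∎

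For the rounding lemma, fix a set of levels $\mathcal K\subseteq\{1,\dots,n\}$. An *address system* is a finite set of addresses, partitioned into $N_k$ classes for each $k\in\mathcal K$, with classes becoming coarser as $k$ decreases. Every class has a center in $\mathbb R^d$. Giving an address to a set $S\subseteq X$ incurs the level-$k$ charge $\sum_{x\in S}\nu(x)\|x-c\|^2$, where $c$ is the center of the level-$k$ class of that address.

**Lemma 3 (Rounding).** *Suppose that the clusters of a partition $H$ receive random addresses, with expected total level-$k$ charge at most $B_k$ for each $k\in\mathcal K$. Then there are nested coarsenings $H_k$ of $H$, $k\in\mathcal K$, with $|H_k|\le N_k+k$ and $\operatorname{cost}(H_k)\le B_k$.*

*Proof.* Regard the address probabilities as a fractional assignment. Each charge bound is a linear constraint.

Process $k\in\mathcal K$ in decreasing order. Keep fixed every cluster that already has a single address. Retain only the charge constraints of levels at most $k$, and move to a vertex of the resulting nonempty polytope. There is one equation per unfixed cluster and there are at most $k$ charge constraints, so at most $k$ clusters remain fractional.

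Form $H_k$ by leaving each fractional cluster alone and grouping the others by the level-$k$ classes of their addresses. A cluster left alone costs at most its charge under any address, so $\operatorname{cost}(H_k)\le B_k$. Fixed addresses never change, so the partitions are nested. ∎

## B Proofs of Key Lemmas and Propositions

Fix a flat system and integers $n_1,\dots,n_m\ge2$. Let $G=G_1*\dots*G_m$ be the free product of cyclic groups of these orders. A *reduced word of type* $(j_1,\dots,j_l)$ is a product $g_1\cdots g_l$ with $g_i\in G_{j_i}\setminus\{1\}$ and $j_i\ne j_{i+1}$.

**Lemma 4 (Finite models).** *For every $r$ and $\eta>0$, there are a finite-dimensional orthogonal representation $\pi$ of $G$ with finite image and a linear map $J$ from $V$ into its space such that*
$$\big|\langle Jv,\pi(g)Jv'\rangle-\langle v,\Pi_{j_1}\cdots\Pi_{j_l}v'\rangle\big|\le\eta\|v\|\|v'\|\tag{3}$$
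*for all $v,v'\in V$ and all reduced words $g$ of type $(j_1,\dots,j_l)$ with $0\le l\le r$.*

*Proof.* Let $Z$ be a standard Gaussian vector in $V$, let $f_v=\langle Z,v\rangle$, and let $\mathbb E_t$ be conditional expectation given $\Pi_tZ$. Then $\mathbb E_tf_v=f_{\Pi_tv}$, so
$$\langle f_v,\mathbb E_{j_1}\cdots\mathbb E_{j_l}f_{v'}\rangle_{L^2}=\langle v,\Pi_{j_1}\cdots\Pi_{j_l}v'\rangle .$$

Each $\mathbb E_t$ is a strong limit of conditional expectations onto finite partitions, and $Z$ is an $L^2$ limit of simple functions. Hence these identities hold, up to arbitrarily small error for $l\le r$, on a finite probability space in which $\mathbb E_t$ averages over the cells of a partition $\mathcal Q_t$. Perturb the probabilities to rational numbers and split the atoms. The space then becomes uniform on $M$ points, with every cell size divisible by $n_1\cdots n_m$. Further splitting makes $M$ arbitrarily large without changing the inner products.

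Independently for each $t$, let a generator of $G_t$ act by a permutation chosen uniformly among those that preserve every cell of $\mathcal Q_t$ and have all cycles of length $n_t$. This defines an action of $G$.

Start at a uniform point $\omega$ and apply $g_1^{-1},g_2^{-1},\dots$ in turn, exposing each cycle when it is used. If the required cycle is new, the next point is uniform in the current cell, apart from a bounded number of excluded points. With probability $1-O(1/M)$, it avoids all cycles exposed at earlier steps. The next letter belongs to a different factor, so its cycle is again new.

As $M\to\infty$, the trajectory therefore approaches the Markov chain with transitions $\mathbb E_{j_1},\dots,\mathbb E_{j_l}$ in total variation. Consequently,
$$\mathbb E\big[f_v(\omega)f_{v'}(g^{-1}\omega)\big]\longrightarrow\langle f_v,\mathbb E_{j_1}\cdots\mathbb E_{j_l}f_{v'}\rangle .$$
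Fix a large $M$. Let $\pi$ be the permutation representation on functions of the pair (choice of permutations, $\omega$), with the uniform measure, and set $Jv=f_v$. ∎

This model allows any flat system to be simulated by a data set.

**Proposition 1 (Realization).** *For every flat system $\mathcal A$, every $0<R<\operatorname{val}(\mathcal A)$ and every $C\ge1$, some equally weighted data set has no randomized hierarchy with slack $C$ and ratio $R$.*

*Proof.* **Step 1: parameters.** Fix $R'$ with $R<R'<\operatorname{val}(\mathcal A)$. The convex hull of the vectors $(L_t(w)/b_t)_t$ is disjoint from the open set $\{y:\max_ty_t<\operatorname{val}(\mathcal A)\}$. Separation, followed by a small perturbation, gives weights $\lambda_t>0$ with
$$\sum_t\lambda_tb_t=1,\qquad \sum_t\lambda_tL_t(w)\ge R'\quad\text{for every route }w.\tag{4}$$
Put $\Lambda=\sum_t\lambda_t$, and choose $\delta\in(0,1/2)$ such that
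$$(1-2\delta)R'-4\delta\Lambda>R(1+2\delta\Lambda).\tag{5}$$

Set $D^2=2R'/(\lambda_m\delta)$ and $r=\lceil D^2/\delta\rceil$. Let $L^*$ be the largest sum of squared steps along a word of length at most $r$, and put $B=4D\sqrt{L^*+1}+2L^*+1$. Choose increasing integers $n_t\ge2$ in turn, so that
$$n_t\ge 2C(1+Br)s_t/\delta,\qquad\text{where } s_t=(1+n_1+\dots+n_{t-1})^r.\tag{6}$$
Apply Lemma 4 with $\eta$ small enough for Step 3 and for $\|Je_t\|^2\le b_t+\delta$.

**Step 2: the data set.** Free products of finite groups are residually finite (Gruenberg, 1957). Thus $G$ has a finite quotient $\Gamma$ through which $\pi$ factors, and in which no nonempty reduced word of length at most $r+1$ is trivial.

Form a bipartite graph whose *sites* are the elements $\gamma\in\Gamma$ and whose *level-$t$ hubs* are the cosets $\gamma G_t$. The edge $(\gamma,t)$ is directed from $\gamma G_t$ to $\gamma$. The girth exceeds $2r+2$, so every ball of radius $r$ is a tree.

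Let $\mathcal Z$ be the set of integer edge vectors $z$ that are unit flows from the site $1$ to some site $\gamma(z)$. Circulations are included, with $\gamma(z)=1$. Define the injective linear map
$$p(z)=\Big(\sum_{\gamma,t}z_{\gamma,t}\,\pi(\gamma)Je_t,\ \ \sqrt\delta\,z\Big).$$

For $z\in\mathcal Z$ with $\gamma=\gamma(z)$, its *$t$-star* is
$$\{z-\mathbf 1_{(\gamma,t)}+\mathbf 1_{(\gamma g,t)}:g\in G_t\}.$$
The $t$-stars partition $\mathcal Z$ into sets of size $n_t$. The image of every member has squared distance at most $b_t+2\delta$ from the common point $p(z-\mathbf 1_{(\gamma,t)})$.

Let $\mathcal Z_N=\{z\in\mathcal Z:\|z\|_\infty\le N\}$. Its size grows at most polynomially in $N$, so $|\mathcal Z_{N+1}|\le2|\mathcal Z_N|$ for some $N\ge1$. Take $X=p(\mathcal Z_N)$, with $n=|X|$ and equal weights.

Every star that meets $\mathcal Z_N$ lies in $\mathcal Z_{N+1}$. So at most $k_t=\lfloor2n/n_t\rfloor$ of the $t$-stars meet $\mathcal Z_N$, and
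$$\mathrm{opt}_{k_t}\le b_t+2\delta.\tag{7}$$

**Step 3: geometry along a path.** Consider a simple path through sites $\gamma_0,\dots,\gamma_l$ and hubs of levels $j_1,\dots,j_l$, with $l\le r$. Let $u_i$ be the successive projections for this word. Put $d_i=u_i-u_{i-1}$ and $J_i=\pi(\gamma_i)J$. For $l'\le l$, define
$$\Delta=\sum_{i\le l}(J_{i-1}-J_i)e_{j_i},\qquad y=\sum_{i\le l'}J_{i-1}d_i .$$
Here $\Delta$ is the first component of the displacement along the path. We claim that
$$\|y\|^2\ \text{ and }\ \langle\Delta,y\rangle\ \text{ both lie within }\delta\text{ of }\sum_{i\le l'}\|d_i\|^2.\tag{8}$$

Expand both inner products. Replace each term $\langle J_av,J_{a'}v'\rangle$ with $a\le a'$ by $\langle v,\Pi_{j_{a+1}}\cdots\Pi_{j_{a'}}v'\rangle$. Only finitely many types of words occur, so by (3) the total change is at most $\delta$ when $\eta$ is small.

The replacement defines a symmetric bilinear form on formal sums $\sum_aJ_av_a$. It has two properties, both immediate from the formula.

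- If $\Pi_{j_i}v=v$, then $(J_{i-1}-J_i)v$ is orthogonal to every formal sum.
- Since $\Pi_{j_i}d_i=0$, the term $J_{i-1}d_i$ is orthogonal to $J_av$ for all $a\ge i$ and all $v$.

By the first property, $e_{j_i}$ may be replaced by $u_i$ in $\Delta$. Summation by parts then gives
$$\sum_{i\le l}J_{i-1}d_i-J_lu_l .$$
By the second property, these terms are mutually orthogonal. This proves (8).

**Step 4: routes from a hierarchy.** Fix any hierarchy with slack $C$, and write $H^t=H_{k_t}$. Then $|H^t|\le2Cn/n_t$, and each $H^t$ refines $H^m$. We will show that
$$\sum_t\lambda_t\operatorname{cost}(H^t)\ge(1-2\delta)R'-4\delta\Lambda.\tag{9}$$
We may assume $\operatorname{cost}(H^m)\le R'/\lambda_m$, since otherwise (9) holds already.

In each cluster of $H^m$, choose as *root* a member minimizing the sum of squared distances to the other members. By averaging over the possible roots, the mean squared distance from a point to its root is at most $2\operatorname{cost}(H^m)$. Call a point *near* if it is within distance $D$ of its root. At most $\delta n$ points are not near.

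The flows of a near point and its root differ on at most $D^2/\delta\le r$ edges. These edges contain no cycle, so the difference is the unit flow along a simple path. The near points of one cluster of $H^m$ are thereby identified with distinct sites in the tree of radius $r$ around the site of the root. The flows of any two of them differ by the tree path between their sites, which has at most $r$ hubs.

Call a near point *good* if its path to the root contains a level-$m$ hub. From a given site, at most $s_t$ sites can be reached through at most $r$ hubs of level below $t$. Hence at most $s_m|H^m|\le\delta n$ near points are not good. At least $(1-2\delta)n$ points are therefore good.

For a good point $x$, let $w(x)$ list the hub levels from $x$ toward the root, up to the first $m$. Its *$t$-gate* is the edge by which this path first enters a hub of level at least $t$. Within one cluster of $H^m$, an edge is the $t$-gate of at most $s_t$ points.

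**Step 5: the cost of each level.** Fix a cluster of $H^t$ whose set $S$ of near points is nonempty. For a tree edge $e$, let $\phi(e)$ be the fraction of $S$ that $e$ separates from the root. Every path to the root has at most $r$ edges, so $\sum_e\phi(e)\le r$.

Let $x\in S$ be good, with $t$-gate $e(x)$. Let $y$ be the vector of Step 3 for the path from $x$ up to its first hub of level at least $t$, padded with a zero second component.

If $x'\in S$ lies on the root's side of $e(x)$, the path from $x$ to $x'$ begins with that same segment. By (8),
$$2\langle x-x',y\rangle-\|y\|^2\ge L_t(w(x))-3\delta .$$
For every other $x'\in S$, the left side is at least $L_t(w(x))-B$, because $\|x-x'\|\le2D$ and $\|y\|^2\le L^*+1$. Averaging over $x'\in S$ gives
$$\|x-\mu_S\|^2\ge2\langle x-\mu_S,y\rangle-\|y\|^2\ge L_t(w(x))-3\delta-B\phi(e(x)).$$

The terms $B\phi(e(x))$ sum to at most $Brs_t$ over the good points of $S$. By (6), they sum to at most $\delta n$ over all clusters of $H^t$. Deleting points from a cluster cannot increase its sum of squares, so
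$$\operatorname{cost}(H^t)\ge\frac1n\sum_{x\text{ good}}L_t(w(x))-4\delta .$$
Multiplying by $\lambda_t$, summing, and applying (4) proves (9).

For a randomized hierarchy with ratio $R$, the expectation of the left side of (9) would be at most $R(1+2\delta\Lambda)$, by (7). This contradicts (5). ∎

The next proposition trades randomness for slack.

**Proposition 2 (Derandomization).** *For every $\varepsilon>0$ there is a $C$ with the following property. Any data set having a randomized hierarchy with ratio $R$ has a deterministic hierarchy with slack $C$ and ratio $(1+\varepsilon)(1+12\varepsilon)R$.*

*Proof.* Use singletons at level $n$. Give each $k<n$ the scale $\lfloor\log_{1+\varepsilon}\mathrm{opt}_k\rfloor$. At the loss of a factor $1+\varepsilon$, it suffices to serve the smallest $k$ of each scale. Choose $T$ such that
$$(1+\varepsilon)^T\ge6,\qquad \frac1T\sum_{j=0}^{T-1}(1+\varepsilon)^{-j/2}\le\varepsilon .$$

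Fix one of the $T$ ways of cutting the integers into blocks of $T$ consecutive scales. Process the blocks in increasing order, starting from singletons. Suppose the current block covers costs in $[\Theta,\Theta')$, where $\Theta'=(1+\varepsilon)^T\Theta$. Assume inductively that the coarsest partition $H$ built so far has cost $a^2\le4R\Theta$.

By Carathéodory's theorem, a mixture of at most $T+1$ hierarchies has ratio $R$ on the at most $T$ levels to be served in this block. Use pairs (hierarchy, point) as addresses. The level-$k$ classes are the level-$k$ clusters of these hierarchies, with their means as centers.

Each cluster of $H$ draws a hierarchy from the mixture and one of its own members according to $\nu$. By the variance decomposition and Minkowski's inequality, the expected level-$k$ charge is at most
$$a^2+\big(a+\sqrt{R\,\mathrm{opt}_k}\big)^2.\tag{10}$$
Lemma 3 gives nested coarsenings of $H$ with these cost bounds and at most $(T+2)k$ clusters. Expression (10) is at most $12R\Theta+2R\Theta'\le4R\Theta'$, so the induction continues.

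If the scale of $k$ has position $j\in\{0,\dots,T-1\}$ in its block, then $a^2\le4R(1+\varepsilon)^{-j}\mathrm{opt}_k$. Thus (10) is at most
$$\big(1+12(1+\varepsilon)^{-j/2}\big)R\,\mathrm{opt}_k .$$
Over the $T$ ways of cutting, $j$ takes every value once. The average cost at level $k$ is therefore at most $(1+12\varepsilon)R\,\mathrm{opt}_k$.

Finally, apply Lemma 3 to the singletons, giving $x$ the address (uniformly random cutting, $x$). This attains the average bound with at most $T(T+2)k+k$ clusters. So $C=(T+1)^2$ suffices. ∎

## C Proofs of Loss Bounds

**Proposition 3.** *For every $g>1$, $\kappa\le(g+1)^2/(2\ln g)$.*

*Proof.* Let $q=g^2$ and $\theta_i=q^{i+U}$, with $U$ uniform on $[0,1)$. Let $t_i$ be the largest $t$ with $b_t\le\theta_i$. Follow the letters $t_i$ from the first $i$ for which one exists until $m$ is reached. Consecutive repetitions can be deleted without changing any loss, so only finitely many routes arise.

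Fix $t$, and let $\theta_i$ be the least threshold that is at least $b_t$. The route reaches a letter at least $t$ by step $i$. The squared distances of the flats visited up to then sum to at most $\theta_iq/(q-1)$. Without the last one, they sum to at most $\theta_i/(q-1)$. Lemma 1 gives
$$L_t\le\Big(\sqrt{\tfrac{\theta_i}{q-1}}+\sqrt{\tfrac{\theta_iq}{q-1}}\Big)^2=\theta_i\frac{(g+1)^2}{q-1}.$$
Since $\log_q(\theta_i/b_t)$ is uniform on $[0,1)$, we have $\mathbb E\,\theta_i=b_t(q-1)/\ln q$. ∎

The lower bound uses flats whose nearest points are negatively correlated at the step sizes that a route would otherwise prefer.

**Proposition 4.** $\kappa\ge17/4$.

*Proof.* **The system.** Fix positive integers $h$ and $m$, and put $q=2^{1/h}$. Define
$$\psi(i)=\begin{cases}1,&0\le i<2h,\\-4,&2h\le i<3h,\\0,&\text{otherwise.}\end{cases}$$
The space $V$ has two coordinates for each integer $a\in[-3h,m]$. For $1\le t\le m$, the two coordinates of $e_t$ with index $a$ are
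$$\sqrt{0.32\,(1-1/q)\,q^a}\;\psi(t-a)\qquad\text{and}\qquad\sqrt{0.12\,q^a}\;\mathbf 1\{t=a\}.$$
Let $A_t$ consist of the vectors that agree with $e_t$ in all coordinates with $a\le t$. Its nearest point to the origin is $e_t$.

Summing geometric series gives
$$b_t=\big(0.32\,(\tfrac34+\tfrac{16}8)+0.12\big)q^t=q^t .$$
For $s<t$ and $x=q^{t-s}$, the same computation gives $\langle e_s,e_t\rangle=0.32\,q^sK(x)$. Hence $\|e_t-e_s\|^2=q^sF(x)$, where $F(x)=1+x-0.64K(x)$ and the values are as follows.

| Range | $K(x)$ | $F(x)$ |
|---|---|---|
| $1<x\le2$ | $6-13x/4$ | $3.08x-2.84$ |
| $2\le x\le4$ | $1-3x/4$ | $1.48x+0.36$ |
| $4\le x\le8$ | $x/2-4$ | $0.68x+3.56$ |
| $x\ge8$ | $0$ | $x+1$ |

Put $R=17/4$. A line $\alpha x+\beta$ with $\alpha>0$ lies above $R\ln x$ whenever $\beta\ge R(\ln(R/\alpha)-1)$. For the first three slopes, these thresholds are less than $-2.88$, $0.24$ and $3.54$ respectively. For $x\ge8$, the fourth line lies above the third. Therefore
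$$F(x)\ge R\ln x\qquad(x>1).\tag{11}$$

**Detours do not help.** Call a letter of a route a *record* if it exceeds all earlier letters. Just after a record $s$, the position is $e_s$, because coordinates with $a>s$ are still zero. Let $t$ be the next record. We claim that the steps after $s$, up to and including $t$, have total squared length at least $\|e_t-e_s\|^2$.

It suffices to check each coordinate. A coordinate with $a>s$ can move only in the last step. For $a\le s$, its intermediate values are among its values in $e_j$ with $a\le j\le s$. None of these lies strictly between its initial and final values. For coordinates of the first kind, there are three cases.

- If $s-a<2h$, all intermediate values equal the initial value.
- If $2h\le s-a<3h$, then in units of $\psi$ the intermediate values are $1$ or $-4$. The coordinate starts at $-4$ and ends at $-4$ or $0$.
- If $s-a\ge3h$, it starts and ends at zero.

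A coordinate of the second kind is constant until the last step if $a=s$, and it starts and ends at zero if $a<s$. In every case, a single step crosses the whole interval between the initial and final values. This proves the claim.

**Averaging over levels.** Set $\lambda_t=q^{1-t}-q^{-t}$ for $t<m$ and $\lambda_m=q^{1-m}$. Then $\sum_{t>s}\lambda_t=q^{-s}$ for $0\le s<m$.

The steps between consecutive records $s$ and $t$ are counted at every level above $s$. By (11), they contribute at least $R(t-s)\ln q$ to $\sum_j\lambda_jL_j(w)$. The first letter $t_1$ contributes $q^{t_1}\ge Rt_1\ln q-2$, since $x-R\ln x>-2$ for all $x>0$. Thus every route satisfies
$$\sum_t\lambda_tL_t(w)\ge Rm\ln q-2,\qquad\text{while}\qquad\sum_t\lambda_tb_t=m(q-1)+1 .$$
Letting $m\to\infty$ gives $\kappa\ge R\ln q/(q-1)$. Letting $h\to\infty$ completes the proof. ∎

## D Proofs of Theorems 1–3 and Corollary 1

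**Proof of Theorem 1.** Given a data set, take optimal partitions $P_k$ and the flats $A_t=A(P_{n-t})$ for $1\le t<n$. Then $b_t=\mathrm{opt}_{n-t}$.

Draw a route and apply the merging rule to its sequence of partitions. Use stage $i(t)$ at level $n-t$, and singletons at level $n$. By Lemma 2, this is a hierarchy whose expected cost at level $n-t$ is at most $\mathbb E\,L_t(w)$. Hence $\rho_{\rm rand}\le\kappa$.

Proposition 1 gives the last assertion of the theorem, and with it $\rho_{\rm rand}\ge\kappa$ and $\rho_C\ge\kappa$. Since $\rho_C$ is nonincreasing in $C$, Proposition 2 gives $\lim_C\rho_C\le\rho_{\rm rand}$. ∎

**Proof of Theorem 2.** Combine Propositions 3 and 4. At $g=2.09$, the upper bound is less than $6.48$. ∎

**Proof of Theorem 3.** Replace $P_k$ by the cheapest of $P_1,\dots,P_k$, so that $B_k=\operatorname{cost}(P_k)$ is nonincreasing in $k$.

The algorithm maintains a pair $(H,k)$ with three properties: all levels above $k$ have been assigned, their partitions refine $H$, and
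$$\operatorname{cost}(H)\le3B_k.\tag{12}$$
Initially $H=H_n$ consists of singletons and $k=n-1$. The algorithm stops when $k=0$.

**Two candidate assignments.** In one round, rescale so that $B_k=1$. Let $k_1$ be the smallest index with $B_{k_1}\le7/2$, and let $k_2$ be the smallest with $B_{k_2}\le56/3$. Then $k_2\le k_1\le k$. Write
$$y=B_{k_1}=\tfrac72-v,\qquad 0\le v\le\tfrac52 .$$

Apply Lemmas 1 and 2 to the sequence $(H,P_{k_1},P_{k_2})$. With the centers $Y_2$ and $Y_3$, the expected charges at its second and third stages are at most
$$M_1(y)=3+(\sqrt3+\sqrt y)^2,\qquad M_2(y)=3+\big(\sqrt{3+y}+\sqrt{y+56/3}\big)^2 .$$
At $y=7/2$, these are less than $16$ and $56$. On $[1,7/2]$, their derivatives are at least $1.9$ and $4$. Hence
$$M_1\le16-1.9v,\qquad M_2\le56-4v.\tag{13}$$

The random map from $P_{k_1}$ to $P_{k_2}$ affects only the second charge. Conditionally on this map, the expected charge is a sum of terms, each depending on the image of one cluster. Fix the best image for each cluster.

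An assignment $\sigma:H\to P_{k_1}$ now determines nested coarsenings $Q_1(\sigma)$ and $Q_2(\sigma)$ of $H$, with at most $k_1$ and $k_2$ clusters. Their costs are bounded by the charges $f_1(\sigma)$ and $f_2(\sigma)$, which are linear in the assignment. Some fractional assignment satisfies $f_1\le M_1$ and $f_2\le M_2$.

Minimize $f_2$ over fractional assignments subject to $f_1\le M_1$. At an optimal vertex, at most one cluster of $H$ is split, and it is split between two destinations. This yields assignments $\sigma,\sigma'$ that differ on at most one cluster, and $s\in[0,1]$, with
$$(1-s)f_i(\sigma)+sf_i(\sigma')\le M_i\qquad(i=1,2).\tag{14}$$
Name them so that $f_1(\sigma)\le f_1(\sigma')$. Then $f_1(\sigma)\le16$.

In the cases below, recall that $B_j\ge1$ for $j\le k$, that $B_j>7/2$ for $j<k_1$, and that $B_j>56/3$ for $j<k_2$.

**Case 1: $f_1(\sigma)\le21/2$.** Use $Q_1(\sigma)$ at the levels $k_1\le j\le k$. Continue with $(Q_1(\sigma),k_1-1)$, which satisfies (12).

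**Case 2: $f_2(\sigma)\le56$.** Use $Q_1(\sigma)$ for $k_1\le j\le k$ and $Q_2(\sigma)$ for $k_2\le j<k_1$. Continue with $(Q_2(\sigma),k_2-1)$, which satisfies (12).

**Case 3: neither inequality holds.** By (13) and (14), $f_2(\sigma')\le56$. We claim that
$$\min\{f_1(\sigma'),f_2(\sigma')\}\le16y=56-16v.\tag{15}$$
Suppose not. The second inequality in (14) then gives $56-16vs<56-4v$, so $s>1/4$. The first gives
$$16-1.9v>10.5+s(45.5-16v)\ge21.875-4v .$$
This forces $v>2.79$, contradicting $v\le5/2$.

Since $Q_1(\sigma')$ refines $Q_2(\sigma')$, inequality (15) shows that $\operatorname{cost}(Q_1(\sigma'))\le16B_{k_1}$. Use $Q_1(\sigma')$ at level $k_1$, and use $Q_2(\sigma')$ for $k_2\le j<k_1$.

For $k_1<j\le k$, use the partition obtained from $Q_1(\sigma')$ by separating the one cluster of $H$ on which the assignments differ. It has at most $k_1+1$ clusters. It also refines $Q_1(\sigma)$, so its cost is at most $16$. Continue with $(Q_2(\sigma'),k_2-1)$, which satisfies (12).

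In each case the new levels are nested, level $j$ costs at most $16B_j$, and $k$ decreases. ∎

**Proof of Corollary 1.** Theorems 1 and 2 give $\rho_1\ge17/4$. Theorem 3, applied to optimal partitions, gives $\rho_1\le16$. Applied to $\alpha$-approximate partitions, it gives ratio $16\alpha$.

Algorithm 1 follows the route of Proposition 3 for the flats $A(P_{n-t})$, with $g=2.09$ and repetitions deleted. By Lemma 2, it satisfies $\mathbb E\operatorname{cost}(H_k)\le6.48\operatorname{cost}(P_k)\le6.48\,\alpha\,\mathrm{opt}_k$. ∎
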